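# An iterated logarithm in the risk of MT-estimators for generalized linear models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Valdora and Yohai (2014) proved that MT-estimators are consistent and asymptotically normal for i.i.d. covariates of fixed dimension $p$. We study the same estimators for an arbitrary design and any $p\le n$. Our conditions on the loss and the response family are verified for Poisson, binomial and exponential regression with explicit tuning constants. For large $n/p$, the average truncated squared error of the transformed fit is at most of order $(p/n)\log\log(n/p)$ plus the fraction of outliers. For Poisson regression with log link and $p\ge4$, this order is attained without outliers. Contrasts with nondegenerate variance are asymptotically normal if $hp\log\log n\to0$, where $h$ is a maximal leverage. For $p=4$ this can fail when $h\log\log n$ is only bounded. More generally, vanishing leverage does not ensure the consistency of any M-estimator for Poisson regression whose loss is bounded, smooth, Fisher consistent and satisfies mild shape conditions.

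*Keywords:* M-estimators; Poisson regression; Leverage; Increasing dimension

## 1. Introduction

A few atypical observations can ruin the maximum likelihood fit of a generalized linear model (GLM), and a common remedy is to minimize a bounded loss. The MT-estimators of Valdora and Yohai (2014) apply such a loss after stabilizing the variance of the response. These authors proved consistency for i.i.d. covariates of fixed dimension that put little mass on each hyperplane, and asymptotic normality under further smoothness and moment conditions. The i.i.d. setting and the hyperplane condition remain in the penalized theory of Valdora and Agostinelli (2023) and in the related work of Valdora and Yohai (2026).

For linear models with fixed design, redescending estimators were studied under design conditions by Davies (1990) and by Smucler (2019), who obtains normality essentially when $p^3/n\to0$. Mei et al. (2018) obtain squared errors of order $p\log n/n$ for nonconvex losses with sub-Gaussian covariates and bounded parameters. For arbitrary designs, the closest result we know is that of Baraud and Chen (2020). Their $\rho$-estimator, which is not an M-estimator, has average squared Hellinger risk at most of order $(p/n)\log(en/p)$.

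In this paper we bound the error of MT-estimators, and of their weighted versions, with no assumption on the design or on the true parameter. For Poisson regression with $p\ge4$ and large $n/p$, the worst-case risk, in truncated squared error on the transformed scale, has the exact order
$$\frac pn\,\log\log\frac np .$$
The iterated logarithm comes from observations with very small means. It also enters the leverage condition for asymptotic normality. For least squares it is enough that the maximal leverage tends to zero (Huber, 1973). We show that the corresponding statement is false for a large class of bounded M-estimators in Poisson regression.

Section 2 defines the estimators. Sections 3 and 4 treat consistency and asymptotic normality, Section 5 gives the lower bounds, and Section 6 concludes. The proofs are in Appendix A.

## 2. The estimators

### 2.1. Definition

Let $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^p$ be fixed, with $p\le n$. The responses are independent, and $y_i$ has distribution $P_{\eta_i}$, where $\eta_i=\mathbf x_i'\beta_0$ and $(P_\eta)_{\eta\in\mathbb R}$ is a known family. Random covariates are covered by conditioning. Given a transformation $t$, a loss $\rho$ and weights $v_i\in[0,1]$ that depend only on the design, put
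$$M(\eta)=\arg\min_u E_\eta\,\rho(t(y)-u),\qquad L_n(\beta)=\sum_{i=1}^n v_i\,\rho\big(t(y_i)-M(\mathbf x_i'\beta)\big).$$
In the notation of Valdora and Yohai (2014), $M=m\circ g$.

A *WMT-estimator* $\hat\beta$ is a measurable minimizer of $L_n$. If the minimum is not attained, it is any measurable choice with $L_n(\hat\beta)\le\inf L_n+1$. It is an *MT-estimator* when all $v_i=1$. We measure the error by
$$Q(\beta)=\sum_{i=1}^n v_i\,d_i(\beta)^2,\qquad d_i(\beta)=\min\{1,\,|M(\mathbf x_i'\beta)-M(\eta_i)|\}.$$

The letters $c,C$ denote positive constants that may change from line to line and depend only on the constants in the assumptions. They never depend on $n$, $p$, $\beta_0$, the design or the weights. We write $a\asymp b$ for $cb\le a\le Cb$, also for symmetric matrices.

### 2.2. Three examples

We use the loss of Valdora and Yohai (2014), $\rho_k(u)=1-(1-u^2/k^2)_+^4$.

- *Poisson regression.* The mean is $e^\eta$, $t(y)=\sqrt y$ and $k\ge2.3$. This includes their choices $k=2.3$, $2.4$ and $2.9$.
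- *Binomial regression.* The number $n_b\ge1$ of trials is fixed, the link is the logit, $t(y)=\arcsin\sqrt{y/n_b}$ and $k\ge2.6$.
- *Exponential regression.* The mean is $e^\eta$, $t(y)=\log y$ and $k\ge4.2$.

## 3. Consistency

We make the following assumptions, with constants $c_0>0$ and $C_0\ge1$. None of them involves the design.

**D1** $\rho$ is even, Lipschitz and nondecreasing on $[0,\infty)$, with $\rho(0)=0$ and $\sup\rho=1$.

**D2** For all $\eta$ and $u$,
$$E_\eta\rho(t(y)-u)-E_\eta\rho(t(y)-M(\eta))\ge c_0\min\{1,(u-M(\eta))^2\}.$$

**D3** $M$ is continuously differentiable, and $0<M'(\eta')\le C_0M'(\eta)$ whenever $|\eta-\eta'|\le1$.

**D4** $\pi(\eta):=1-\max_aP_\eta(y=a)\le C_0M'(\eta)$ for all $\eta$.

Assumption D4 says that $M$ is flat only where the response is nearly deterministic. Valdora and Yohai (2014) assume that $M$ is uniquely defined and increasing. In the three examples this can be proved.

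**Proposition 1.** *The models of Section 2.2 satisfy D1–D4, and also D5 of Section 4. In the Poisson model, $M(-\infty)=0$ and $M'(\eta)\asymp\min(e^\eta,e^{\eta/2})$.*

Put
$$w_i=M'(\eta_i),\qquad s_i=\max(1,w_i),\qquad \omega_i=\min(1,w_i),$$
$$\omega_*=\max\{p/n,\ \min_i\omega_i\},\qquad \ell=\log\big(e+\log(1/\omega_*)\big).$$
Thus $1\le\ell\le\log(e+\log(n/p))$. The factor $\ell$ is bounded for exponential regression, and for Poisson regression with means bounded away from zero.

**Theorem 1.** *Assume D1–D4. Let at most $n_{\rm out}$ of the triples $(y_i,\mathbf x_i,v_i)$ be replaced by arbitrary ones with weights in $[0,1]$, in a way that may depend on the whole sample. Let $\hat\beta$ be a WMT-estimator computed from the resulting data, and let $Q$ and $\ell$ refer to the original design. Then, for every $u>0$,*
$$P\big(Q(\hat\beta)>C(p\ell+n_{\rm out}+u)\big)\le e^{-u}.$$
*In particular $EQ(\hat\beta)\le C(p\ell+n_{\rm out})$. Hence $EQ(\hat\beta)/n\to0$, uniformly over designs and parameters, whenever $(p+n_{\rm out})/n\to0$.*

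To pass from $Q$ to the coefficients, write $\delta=\beta-\beta_0$. By D3, the function $M_i(u)=M(\eta_i+u/s_i)$ has derivative between $\omega_i/C_0$ and $C_0\omega_i$ on $[-1,1]$. Since it is increasing,
$$d_i(\beta)\ge C_0^{-1}\omega_i\min\{1,s_i|\mathbf x_i'\delta|\}.\tag{1}$$
If $\mathbf W=\sum_iv_iw_i^2\mathbf x_i\mathbf x_i'$ is nonsingular, define the *maximal leverage*
$$h=\max_{i:v_i>0}s_i^2\,\mathbf x_i'\mathbf W^{-1}\mathbf x_i .$$
Then
$$Q(\beta)\ge C_0^{-2}\min\{\delta'\mathbf W\delta,\ 1/h\}.\tag{2}$$
This follows from (1) when $\delta'\mathbf W\delta\le1/h$. It extends to all $\delta$ because $Q$ is nondecreasing along rays from $\beta_0$.

**Remark 1.** In the Poisson model, $d_i^2$ is at most a constant times the squared Hellinger distance between the fitted and the true distribution. The two are equivalent when the true means are bounded away from zero. The theorem of Baraud and Chen (2020) therefore gives $EQ\le Cp\log(en/p)$ for their estimator on clean data. Theorem 1 gives an iterated logarithm for the MT-estimator, and a constant in its place when the means are bounded away from zero. For small means their loss is stronger than ours.

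In the original i.i.d. setting, a short separate argument removes the hyperplane condition without using D2–D4.

**Proposition 2.** *Let $p$ be fixed and let $(y_i,\mathbf x_i)$ be i.i.d. Assume D1, with continuity in place of the Lipschitz property. Let $M$ be uniquely defined, continuous and strictly increasing. Suppose that $\max_{i\le n}|v_i-v(\mathbf x_i)|\to0$ a.s., where $0\le v\le1$ and $P(\mathbf a'\mathbf x\ne0,\,v(\mathbf x)>0)>0$ for all $\mathbf a\neq0$. Then $\hat\beta\to\beta_0$ a.s.*

These hypotheses follow from A1–A5 and B1–B9 of Valdora and Yohai (2014), by their Lemmas 3 and 4. So the condition $P(\mathbf t'\mathbf x=0)<\tau$ can be deleted from their Theorem 1.

## 4. Asymptotic normality

From now on there are no outliers. We add one assumption.

**D5** $\rho$ has three bounded continuous derivatives. The function $M''$ exists and is locally Lipschitz. With $s=\max(1,M')$, we have $|M''|\le C_0M's$, and $|M'''|\le C_0M's^2$ almost everywhere.

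Let $\psi=\rho'$, $\psi_i=\psi(t(y_i)-M(\eta_i))$ and $a_i=E\psi'(t(y_i)-M(\eta_i))$. Define
$$\mathbf A=\sum_iv_i^2\,(E\psi_i^2)\,w_i^2\mathbf x_i\mathbf x_i',\qquad \mathbf B=\sum_iv_ia_iw_i^2\mathbf x_i\mathbf x_i'.$$
By D2, $E\psi_i=0$ and $2c_0\le a_i\le C$, so $\mathbf B\asymp\mathbf W$. In the next theorem $p$, $\beta_0$, the design and the weights may all depend on $n$.

**Theorem 2.** *Assume D1–D5, let $\mathbf W$ be nonsingular, and suppose that $hp\ell\to0$. Then $L_n$ attains its minimum with probability tending to one, and every WMT-estimator satisfies*
$$\Big\|\mathbf B^{1/2}(\hat\beta-\beta_0)-\mathbf B^{-1/2}\sum_iv_iw_i\psi_i\mathbf x_i\Big\|=O_P\big(\sqrt{hp}\big).\tag{3}$$
*For $\mathbf b_n\ne0$, put $\sigma_n^2=\mathbf b_n'\mathbf B^{-1}\mathbf A\mathbf B^{-1}\mathbf b_n$ and $\kappa_n=\sigma_n^2/\mathbf b_n'\mathbf B^{-1}\mathbf b_n$. If also $hp/\kappa_n\to0$, then*
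$$\mathbf b_n'(\hat\beta-\beta_0)/\sigma_n\xrightarrow{\mathcal D}\mathcal N(0,1).$$

The last condition holds for all contrasts when $\mathbf A\succeq c\mathbf B$. The theorem concerns the global minimizer, and it requires no bound on the covariates or on $\beta_0$. For designs with $h=O(p/n)$, the leverage condition holds if $p^2\log\log n=o(n)$.

## 5. Lower bounds

Throughout this section the response is Poisson with log link.

**Theorem 3.** *For the Poisson model of Section 2.2 there are $c,C>0$, depending only on $k$, with the following property. Let $p\ge4$, $\lambda_*>0$ and $T=\min(n/p,1/\lambda_*)\ge C$. Then there are a design and a parameter $\beta_0$, with all means at least $\lambda_*$, for which every MT-estimator satisfies*
$$EQ(\hat\beta)\ge c\,p\log\log T.$$

By Theorem 1 and Proposition 1, every design with means at least $\lambda_*$ has $EQ(\hat\beta)\le Cp\log\log T$. The worst-case order is thus determined jointly in $n$, $p$ and $\lambda_*$.

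The obstruction is not specific to MT-estimators. Call a loss $\Phi(y,\eta)\in[0,1]$ *regular* if it has the following properties.

**R1** $\Phi(y,\cdot)$ is continuously differentiable, and $E_\eta\,\partial_\eta\Phi(y,\eta)=0$ for all $\eta$.

**R2** For some $\bar\eta$, all the functions $\Phi(y,\cdot)$ with $y\ge1$ are nonincreasing on $(-\infty,\bar\eta]$.

**R3** $\Phi(1,\eta^*)<\Phi(1,-\infty)$ for some $\eta^*$.

The MT loss is regular: take $\bar\eta=\eta^*=M^{-1}(1)$. Let $\mathbf F=\sum_ie^{\eta_i}\mathbf x_i\mathbf x_i'$ be the Fisher information, and put
$$h_F=\max_i\ \max(1,e^{\eta_i})\,\mathbf x_i'\mathbf F^{-1}\mathbf x_i .$$
Conditions of the type $h_F\to0$ underlie the classical theory of maximum likelihood (Fahrmeir and Kaufmann, 1985).

**Theorem 4.** *Let $p=4$.*

*(i) For every regular loss there is a sequence of designs and parameters with $h_F\to0$ such that, for all large $n$, every estimator minimizing $\sum_i\Phi(y_i,\mathbf x_i'\beta)$ to within 1 satisfies*
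$$P\big(\max_i|\mathbf x_i'(\hat\beta-\beta_0)|>1\big)\ge0.9.$$

*(ii) For the MT-estimator of Section 2.2, the sequence can be chosen with $h\le C/\log\log n$ and $\mathbf A\succeq c\mathbf B$. Then $hp\ell$ is bounded, but the vector of coordinates of $\hat\beta-\beta_0$, standardized as in Theorem 2, is not tight.*

## 6. Conclusions

Under D1–D4, MT-estimators obey a finite-sample error bound on every design. Under D1–D5, a leverage condition and a nondegenerate variance give asymptotic normality. For Poisson regression the iterated logarithm cannot be removed from either result.

The designs that show this are extreme, and we have not optimized the constants. We do not claim that $hp\ell\to0$ is the weakest possible condition when $p$ grows. The computation of the global minimizer is a separate problem.

## Appendix A

### A.1. A general maximal inequality

Let $\mathcal F$ be the class of continuous functions $\varphi:\mathbb R\to\mathbb R$ that vanish at 0, have total variation at most 1, and are 1-Lipschitz on $[-1,1]$. Given $\varphi_i\in\mathcal F$ and $\mathbf z_i\in\mathbb R^p$, put
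$$\boldsymbol\varphi(\delta)=(\varphi_i(\mathbf z_i'\delta))_i,\qquad q(\delta)=\sum_i\min\{1,(\mathbf z_i'\delta)^2\}.$$

The proof of the next lemma uses random sampling in the manner of Clarkson and Shor (1989) and of shallow packing arguments (Mustafa, 2016). The bound on sampled leverages is a Poisson version of one in Cohen et al. (2015). A division into heavy and light rows was used for truncated losses by Clarkson et al. (2019).

We also use Corollary 3 of Haussler (1995). In a class of $[0,1]$-valued functions of pseudo-dimension at most $p$, a subset that is $\epsilon$-separated in $L_1$ of a probability measure, with $0<\epsilon\le1$, has at most $e(p+1)(2e/\epsilon)^p$ elements.

**Lemma 1.** *Let $0<r\le K$. Let $\mathcal P$ be a finite subset of $\{q\le K\}$ with $\|\boldsymbol\varphi(\delta)-\boldsymbol\varphi(\tilde\delta)\|^2>r$ for all distinct $\delta,\tilde\delta\in\mathcal P$. Then $|\mathcal P|\le(CK/r)^{2p}$, where $C$ is absolute.*

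**Proof.** Replacing $\varphi_i$ by its variation function, signed and started at 0, keeps it in $\mathcal F$ and does not decrease distances. So we may take each $\varphi_i$ nondecreasing.

*Step 1: sampling.* Let $N_i$ be independent Poisson variables with mean $p/K$. Choose $\epsilon>0$ with $\epsilon\|\delta\|^2\le1$ on $\mathcal P$, and put
$$\mathbf G=\epsilon \mathbf I+\sum_iN_i\mathbf z_i\mathbf z_i',\qquad \tau_i=\mathbf z_i'\mathbf G^{-1}\mathbf z_i,\qquad U=\sum_i\frac{\tau_i}{1+\tau_i}.$$
Fix $\delta\in\mathcal P$ and let $S=\{i:|\mathbf z_i'\delta|>1\}$. Since $|S|\le K$, the event $E_\delta=\{N_i=0\text{ for all }i\in S\}$ has probability at least $e^{-p}$.

We have $\tau_i/(1+\tau_i)=\mathbf z_i'(\mathbf G+\mathbf z_i\mathbf z_i')^{-1}\mathbf z_i$ and $\sum_iN_i\tau_i\le p$. The Poisson identity $(EN)\,Ef(N+1)=E[Nf(N)]$, applied to each $i\notin S$, gives
$$E(U\mid E_\delta)\le|S|+\frac Kp\,E\Big(\sum_{i\notin S}N_i\tau_i\,\Big|\,E_\delta\Big)\le2K.$$
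Also $E(\delta'\mathbf G\delta\mid E_\delta)\le1+(p/K)q(\delta)\le2p$. By Markov's inequality,
$$P(U\le8K,\ \delta'\mathbf G\delta\le8p)\ge e^{-p}/2.$$
Summing over $\delta$, we find a realization with $U\le8K$ for which $\mathcal P_1=\{\delta\in\mathcal P:\delta'\mathbf G\delta\le8p\}$ has at least $e^{-p}|\mathcal P|/2$ elements. Fix this realization.

*Step 2: light rows.* Let $H=\{i:\tau_i>1\}$ and $\boldsymbol\Sigma=\sum_{i\notin H}\mathbf z_i\mathbf z_i'$. Then $|H|\le16K$ and $\operatorname{tr}(\boldsymbol\Sigma\mathbf G^{-1})\le16K$. The image of $\{\delta'\mathbf G\delta\le8p\}$ under $\boldsymbol\Sigma^{1/2}$ is therefore an ellipsoid whose semiaxes satisfy $\sum_j\alpha_j^2\le128pK$.

Put $b^2=r/512$. The $b$-neighbourhood of this ellipsoid lies in the ellipsoid with semiaxes $\{2(\alpha_j^2+b^2)\}^{1/2}$. By comparison of volumes and the arithmetic–geometric mean inequality, a $2b$-separated subset has at most $(2+256K/b^2)^{p/2}$ points. Hence $\mathcal P_1$ splits into at most $(CK/r)^{p/2}$ cells, each of diameter at most $4b$ in the seminorm $\|\boldsymbol\Sigma^{1/2}\cdot\|$.

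*Step 3: heavy rows.* Fix an element $\delta^*$ of a cell, and let $H^*=H\cup\{i:|\mathbf z_i'\delta^*|>1/2\}$. Then $|H^*|\le20K$. For $i\notin H^*$,
$$|\varphi_i(\mathbf z_i'\delta)-\varphi_i(\mathbf z_i'\delta^*)|\le2|\mathbf z_i'(\delta-\delta^*)|.$$
This follows from the Lipschitz property if $|\mathbf z_i'(\delta-\delta^*)|\le1/2$, and from the bound on the variation otherwise. So the coordinates outside $H^*$ contribute at most $(16b)^2=r/2$ to the squared distance between two elements of the cell.

Distinct elements of the cell are therefore at $l_1$ distance more than $r/2$ on $H^*$. Coordinatewise nondecreasing transforms of a linear space of dimension $p$ have pseudo-dimension at most $p$. By Haussler's bound, the cell has at most $e(p+1)(80eK/r)^p$ elements. Multiplying the bounds of the three steps proves the lemma. □

The next lemma bounds an offset process in the sense of Liang et al. (2015).

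**Lemma 2.** *Let $\xi_i$ be independent, with $Ee^{u\xi_i}\le e^{\sigma^2u^2/2}$ for all $u$. Suppose that $\Lambda\ge1$ and a continuous function $\bar Q$ satisfy, for all $\delta$,*
$$\|\boldsymbol\varphi(\delta)\|^2\le\bar Q(\delta),\qquad q(\delta)\le\Lambda\max\{p,\bar Q(\delta)\},\qquad\sigma^2\log(e\Lambda)\le a.$$
*For $\gamma>0$ let $Z=\sup_\delta\{\sum_i\xi_i\varphi_i(\mathbf z_i'\delta)-\gamma\bar Q(\delta)\}$. Then $Ee^{cZ}\le e^{Cp}$, where $c$ and $C$ depend only on $a$ and $\gamma$.*

**Proof.** Write $X(\delta)$ for the sum. For $K\ge p$, the set $\{\boldsymbol\varphi(\delta):\bar Q(\delta)\le K\}\cup\{0\}$ lies in the ball of radius $\sqrt K$. By Lemma 1, its covering number at radius $\epsilon\le\sqrt K$ is at most $(C\Lambda K/\epsilon^2)^{2p}$. Its entropy integral is thus at most $C\{pK\log(e\Lambda)\}^{1/2}$. The tail form of Dudley's inequality (Vershynin, 2018, Theorem 8.1.6) gives
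$$P\Big(\sup_{\bar Q\le K}X>C\sqrt a\,\big(\sqrt{pK}+u\sqrt K\big)\Big)\le2e^{-u^2}.$$
Hence $P(\sup_{\bar Q\le K}X>\gamma K/2)\le2e^{-cK}$ for $K\ge Cp$.

Suppose that $X(\delta)>\gamma\bar Q(\delta)+u$ with $u>0$. Choose $j\ge0$ with $2^ju\le\gamma\bar Q(\delta)+u<2^{j+1}u$, and put $K_j=2^{j+1}u/\gamma$. Then $\bar Q(\delta)\le K_j$ and $X(\delta)>\gamma K_j/2$. Summing over $j$ gives $P(Z>u)\le Ce^{-cu}$ for $u\ge Cp$. Integration, with a smaller $c$, completes the proof. □

### A.2. Proofs of Theorem 1 and Proposition 2

**Proof of Theorem 1.** We divide the observations into $O(\ell)$ groups. In each group, the larger entropy caused by small $\omega_i$ is cancelled by the rarity of the noise.

*Step 1: groups.* Let $J\ge0$ be the least integer with $e^{-2^J}<\omega_*$, so that $J+1\le C\ell$. Let $j(i)\ge0$ be the least integer with $e^{-2^{j(i)}}<\omega_i$, and put $I_j=\{i:\min(j(i),J)=j\}$.

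Fix $j\le J$ and a subset $I\subset I_j$. Put $\mathbf z_i=s_i\mathbf x_i$ and $\bar Q=\sum_{i\in I}d_i^2$, and define $q$ by summing over $I$. Then
$$q\le\Lambda_j\max(p,\bar Q),\qquad\Lambda_j=C_0^2\,e^{2^{j+1}}.\tag{4}$$
If $\omega_i>e^{-2^j}$ for all $i\in I$, this follows from (1). Otherwise $j=J$ and $\omega_*=p/n$, and then $q\le n<pe^{2^J}$.

For $j\ge1$ and $i\in I$, D4 gives $\pi_i:=\pi(\eta_i)\le C_0e^{-2^{j-1}}$. Since also $\pi_i\le1$, for every $j\geq 0$ we have
$$\log(e/\pi_i)\ge c\,2^j\qquad(i\in I).\tag{5}$$

*Step 2: one group.* Let $f_i(y,\beta)=\rho(t(y)-M(\mathbf x_i'\beta))-\rho(t(y)-M(\eta_i))$, and put
$$U_i(\beta)=Ef_i(y_i,\beta)-f_i(y_i,\beta)-\tfrac{c_0}2d_i(\beta)^2,\qquad Z(I)=\sup_\beta\sum_{i\in I}U_i(\beta).$$
Let $y_i^\circ$ be a most probable value of $y_i$, or any possible value if there are no atoms. Represent $y_i$ as $y_i^\circ$ if $\chi_i=0$ and as $y_i^+$ if $\chi_i=1$, where $\chi_i$ is Bernoulli$(\pi_i)$ and independent of $y_i^+$.

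The function $g_i(y,\beta)=f_i(y,\beta)-f_i(y_i^\circ,\beta)$ has the same centred version as $f_i$, and $g_i(y_i,\beta)=\chi_ig_i(y_i^+,\beta)$. Symmetrization with independent signs $\varepsilon_i$ gives
$$Ee^{cZ(I)}\le E\exp\Big[c\sup_\beta\Big\{2\sum_{i\in I}\varepsilon_i\chi_i\,g_i(y_i^+,\beta)-\tfrac{c_0}2\bar Q\Big\}\Big].$$

Condition on the $y_i^+$. As a function of $\mathbf z_i'\delta$, $g_i(y_i^+,\beta)$ is continuous, vanishes at 0 and has total variation at most 4. By D1 and D3 it is $C$-Lipschitz on $[-1,1]$, and $|g_i|\le Cd_i$. After division by a constant, it is therefore a function $\varphi_i\in\mathcal F$, with $\|\boldsymbol\varphi\|^2\le\bar Q$.

The multipliers $\xi_i=\varepsilon_i\chi_i$ satisfy an inequality of the type of Kearns and Saul (1998). With $b=\log(e/\pi_i)$,
$$Ee^{u\xi_i}=1+\pi_i(\cosh u-1)\le e^{2u^2/b}.$$
Indeed, the middle expression is at most $1+u^2e^{1-b/2}/2\le1+u^2/b$ for $|u|\le b/2$, and at most $e^{|u|}\le e^{2u^2/b}$ otherwise. (If $\pi_i=0$, then $\xi_i=0$.)

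By (5) we may take $\sigma^2=C2^{-j}$. By (4), $\sigma^2\log(e\Lambda_j)\le C$ uniformly in $j$. Lemma 2 now gives $Ee^{cZ(I)}\le e^{Cp}$, with constants independent of $j$ and $I$.

*Step 3: conclusion.* Let $Z=\sup_\beta\sum_iv_iU_i(\beta)$. Since $v_i=\int_0^1\mathbf 1\{v_i>a\}\,da$,
$$Z\le\int_0^1\sum_{j=0}^JZ(\{i\in I_j:v_i>a\})\,da.$$
Jensen's inequality and the independence of the groups give $Ee^{cZ}\le e^{Cp\ell}$. By D2, for the uncontaminated sample,
$$L_n(\beta)-L_n(\beta_0)\ge\tfrac{c_0}2Q(\beta)-Z\qquad\text{for all }\beta.\tag{6}$$
Each replacement changes the left side by at most 2. Hence $c_0Q(\hat\beta)/2\le Z+1+2n_{\rm out}$, and Markov's inequality completes the proof. □

**Proof of Proposition 2.** The function $\rho$ is a sum of two bounded monotone functions, and $M$ is monotone. So the functions $v(\mathbf x)\rho(t(y)-M(\mathbf x'\beta))$ lie in a sum of two bounded VC-subgraph classes (van der Vaart and Wellner, 1996, Lemmas 2.6.15 and 2.6.18). Thus $L_n/n$ converges uniformly a.s. to their expectation $L(\beta)$, and $L(\hat\beta)\to L(\beta_0)$ a.s.

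Take any deterministic sequence with $L(\beta_j)\to L(\beta_0)$. The conditional excess risks given $\mathbf x$ are nonnegative. Every subsequence therefore has a further subsequence along which they tend to 0 for almost all $\mathbf x$ with $v(\mathbf x)>0$.

The function $u\mapsto E_\eta\rho(t(y)-u)$ is continuous, has a unique minimizer, and tends to its supremum 1 at $\pm\infty$. Hence, for these $\mathbf x$, $M(\mathbf x'\beta_j)\to M(\mathbf x'\beta_0)$, and so $\mathbf x'(\beta_j-\beta_0)\to0$. The vectors with this last property form a linear subspace, which by hypothesis must be $\mathbb R^p$. Thus $\beta_j\to\beta_0$. □

### A.3. Proof of Theorem 2

Discard the observations with $v_i=0$. Put $\theta=\mathbf B^{1/2}\delta$, $\mathbf z_i=s_i\mathbf B^{-1/2}\mathbf x_i$, $h_i=\|\mathbf z_i\|^2\le Ch$ and $\mu_i=v_i\omega_i^2$. Then
$$\sum_ia_i\mu_i\mathbf z_i\mathbf z_i'=\mathbf I,\qquad\sum_i\mu_i\mathbf z_i\mathbf z_i'\preceq C\mathbf I,\qquad\sum_i\mu_ih_i^2\le Chp.\tag{7}$$

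By (2), (6) and $hp\ell\to0$, the set $\{L_n\le L_n(\beta_0)+1\}$ lies in $\{\delta'\mathbf W\delta<1/h\}$ with probability tending to one. On this event the minimum is attained, the gradient vanishes at $\hat\theta$, and $|\mathbf z_i'\hat\theta|\le1$ for all $i$. The same inequalities give $\|\hat\theta\|^2=O_P(p\ell)$.

Write $L_n=\sum_iG_i(\mathbf z_i'\theta)$, where $G_i(u)=v_i\rho(t(y_i)-M_i(u))$. By D3 and D5, the first three derivatives of $M_i$ are bounded by $C\omega_i$ on $[-1,1]$. Hence, almost everywhere on this interval,
$$|G_i''|+|G_i'''|\le C\xi_i,\qquad\xi_i=v_i\omega_i(|\psi_i|+\omega_i).$$
The variable $\psi_i$ is centred, bounded, and constant on an event of probability $1-\pi_i$. So $E|\psi_i|\le C\pi_i\le C\omega_i$ by D4, and $E\xi_i+E\xi_i^2\le C\mu_i$.

Let $\zeta_i=-G_i'(0)=v_i\omega_i\psi_i$ and $\Delta_i=G_i''(0)-a_i\mu_i$. Both are centred, with $\zeta_i^2\le C\mu_i$ and $|\Delta_i|\le C\xi_i$. Put
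$$\mathbf S=\sum_i\zeta_i\mathbf z_i,\qquad\boldsymbol\Delta=\sum_i\Delta_i\mathbf z_i\mathbf z_i',\qquad\boldsymbol\Gamma=\sum_i\xi_i\mathbf z_i\mathbf z_i',\qquad \mathbf e=\hat\theta-\mathbf S.$$
The left side of (3) is $\|\mathbf e\|$. Expanding the gradient gives
$$\mathbf e=-\boldsymbol\Delta\mathbf S-\boldsymbol\Delta\mathbf e-\sum_ir_i\mathbf z_i,\qquad|r_i|\le C\xi_i(\mathbf z_i'\hat\theta)^2.\tag{8}$$

By (7), $E\|\mathbf S\|^2\le Cp$, and the expected squared Frobenius norms of $\boldsymbol\Delta$ and $\boldsymbol\Gamma-E\boldsymbol\Gamma$ are at most $Chp$. Thus $\|\boldsymbol\Delta\|=O_P(\sqrt{hp})$ and $\|\boldsymbol\Gamma\|=O_P(1)$. By the Cauchy–Schwarz inequality, for any numbers $u_i$,
$$\Big\|\sum_i\xi_iu_i\mathbf z_i\Big\|^2\le\|\boldsymbol\Gamma\|\sum_i\xi_iu_i^2.\tag{9}$$

The diagonal part of $\boldsymbol\Delta\mathbf S$ is $\sum_i\Delta_i\zeta_ih_i\mathbf z_i$, which is $O_P(\sqrt{hp})$ by (7) and (9). In the off-diagonal part, the term $(i,j)$ is orthogonal to every other term except $(j,i)$. Therefore
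$$E\Big\|\sum_{i\ne j}\Delta_i\zeta_j(\mathbf z_i'\mathbf z_j)\mathbf z_i\Big\|^2\le C\sum_{i,j}\mu_i\mu_j(\mathbf z_i'\mathbf z_j)^2h_i\le Chp.$$

Next, $\mathbf S_{(i)}=\mathbf S-\zeta_i\mathbf z_i$ is independent of $\xi_i$. Once $h\le1$,
$$E(\mathbf z_i'\mathbf S_{(i)})^4\le C\Big\{\sum_j\mu_j(\mathbf z_i'\mathbf z_j)^2\Big\}^2+C\sum_j\mu_j(\mathbf z_i'\mathbf z_j)^4\le Ch_i^2,$$
and $(\zeta_ih_i)^4\le Ch_i^2$. Hence $E\sum_i\xi_i(\mathbf z_i'\mathbf S)^4\le Chp$. Also $\sum_i\xi_i(\mathbf z_i'\mathbf e)^4\le Ch\|\boldsymbol\Gamma\|\|\mathbf e\|^4$. Applying (9) to the last term of (8), we obtain
$$\|\mathbf e\|\le O_P(\sqrt{hp})\,(1+\|\mathbf e\|)+O_P(\sqrt h)\,\|\mathbf e\|^2.$$
Since $\sqrt h\,\|\mathbf e\|=O_P(\sqrt{hp\ell})=o_P(1)$, this proves (3).

Finally, $\mathbf b_n'\mathbf B^{-1/2}\mathbf S/\sigma_n$ has variance 1 and is a sum of independent centred terms bounded by $C\sqrt{h/\kappa_n}\to0$. It is asymptotically normal by Lindeberg's theorem. By (3), it differs from $\mathbf b_n'(\hat\beta-\beta_0)/\sigma_n$ by $O_P(\sqrt{hp/\kappa_n})$. □

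### A.4. Proofs of Theorems 3 and 4

Let $\Phi$ be a regular loss. Let $o_y(\lambda)$ be the oscillation of $\Phi(y,\cdot)$ on $(-\infty,1+\log\lambda]$. Put $\Omega(\lambda)=Eo_y(\lambda)$, where $y$ is Poisson with mean $\lambda$.

**Lemma 3.** *As $\lambda\to0$, $\Omega(\lambda)/\lambda\to0$. For the MT loss, $\Omega(\lambda)=O(\lambda^2)$.*

**Proof.** By R1 and R2, for $\eta\le\bar\eta$,
$$\partial_\eta\Phi(0,\eta)=\sum_{y\ge1}\frac{e^{\eta y}}{y!}\,|\partial_\eta\Phi(y,\eta)|.$$
Integration gives $o_0(\lambda)\le\sum_{y\ge1}(e\lambda)^yo_y(\lambda)/y!$ for small $\lambda$. Hence $\Omega(\lambda)\le C\lambda\{o_1(\lambda)+\lambda\}$. Since $\Phi(1,\cdot)$ is bounded and monotone near $-\infty$, $o_1(\lambda)\to0$. For the MT loss, $o_1(\lambda)\le CM(1+\log\lambda)\le C\lambda$ by Proposition 1. □

We now build a design in $\mathbb R^4$ indexed by a tree. One parameter value will fit a unit count at every level of the tree, at a bounded total cost on the other nodes.

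*The tree.* Put $n_0=1$. For $l=1,2,\dots$, Lemma 3 allows us to choose $\lambda_l\le1/2$ so small that
$$b_l=\lceil2(l+3)/\lambda_l\rceil\quad\text{and}\quad n_l=n_{l-1}b_l\quad\text{satisfy}\quad n_l\,\Omega(\lambda_l)\le2^{-l}.\tag{10}$$
Consider the rooted tree of depth $J$ in which each node of level $l-1$ has $b_l$ children. By R3 and continuity, there are $\gamma,\kappa>0$ with $\Phi(1,\eta)\le\Phi(1,-\infty)-\gamma$ on $[\eta^*-\kappa,\eta^*]$.

We assign a real number $a_\nu$ to each node $\nu$. Start with 0 at the root and $\epsilon_0=1$. At level $l$, give the nodes distinct numbers, each within $\epsilon_{l-1}/2$ of the number of its parent. Then choose $\epsilon_l\in(0,\epsilon_{l-1}/2]$ so small that any two of these numbers differ by at least
$$\epsilon_l\Big(1+\sqrt{(|\eta^*|+|\log\lambda_l|)/\kappa}\Big).$$
The number of any leaf is within $\epsilon_l$ of the number of its ancestor at level $l$.

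*The design.* Let $\beta_0=(0,0,0,1)'$ and $K_l=\kappa/\epsilon_l^2$. For each node $\nu$ of level $l\ge1$, take one observation at
$$\mathbf x_\nu=(-K_l,\ 2K_la_\nu,\ \eta^*-K_la_\nu^2,\ \log\lambda_l)'.$$
Its mean is $\lambda_l$. For $\beta(a)=(a^2,a,1,0)'$ we have $\mathbf x_\nu'\beta(a)=\eta^*-K_l(a-a_\nu)^2$. If $a$ is the number of a leaf, it follows that
$$\mathbf x_\nu'\beta(a)\in[\eta^*-\kappa,\eta^*]\ \text{ on the path to that leaf},\qquad\mathbf x_\nu'\beta(a)\le\log\lambda_l\ \text{ off the path}.\tag{11}$$

Let $R=\max_\nu\|\mathbf x_\nu\|_1$ and $N=\lfloor\gamma J/16\rfloor$. Add $N$ *core* observations at each of the points $R\mathbf e_1,\dots,R\mathbf e_4$, where the $\mathbf e_j$ are the coordinate vectors. Their linear predictors are $0,0,0$ and $R$.

**Lemma 4.** *For all large $J$, with probability at least 0.9, every $\beta$ that minimizes $\mathcal L(\beta)=\sum_i\Phi(y_i,\mathbf x_i'\beta)$ to within 1 satisfies $R\|\beta-\beta_0\|_\infty>1$.*

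**Proof.** Start at the root and move repeatedly to the first child whose response is 1. The probability of failing at level $l$ is at most $\exp(-b_l\lambda_le^{-\lambda_l})\le e^{-l-3}$. So we reach a leaf, with number $a$ say, with probability at least 0.97.

Let $\Xi$ be the sum of $o_{y_\nu}(\lambda_l)$ over all nodes other than the root. By (10), $E\Xi\le1$, so $\Xi\le20$ with probability at least 0.95. Suppose that both events occur.

Compare $\beta(a)$ with $\beta_0$, using (11). A node on the path changes the loss by at most $-\gamma+o_1(\lambda_l)$. A node off the path changes it by at most $o_{y_\nu}(\lambda_l)$, and a core observation by at most 1. Thus
$$\mathcal L(\beta(a))-\mathcal L(\beta_0)\le-\gamma J+20+4N.$$

If $R\|\beta-\beta_0\|_\infty\le1$, then $\mathbf x_\nu'\beta\le1+\log\lambda_l$ at every node, so
$$\mathcal L(\beta)-\mathcal L(\beta_0)\ge-20-4N.$$
For such $\beta$ we get $\mathcal L(\beta)-\mathcal L(\beta(a))\ge\gamma J/2-40$, which exceeds 1 for large $J$. □

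For the MT loss, (10) holds with $\lambda_l=c4^{-l}/n_{l-1}$ and $c$ small. Then $n_l\le C8^ln_{l-1}^2$, so $\log n_l\le C2^l$. Also $1/\lambda_l\le n_l$. With this choice,
$$\text{there are at most }e^{C2^J}\text{ observations},\qquad\text{all means are at least }e^{-C2^J},\qquad\sum_ln_l\lambda_l^2\le C.\tag{12}$$

**Proof of Theorem 3.** Take the largest $J$ with $e^{C2^J}\le T$, where $C$ is as in (12). Then $J\asymp\log\log T$. Place $\lfloor p/4\rfloor$ copies of the design on disjoint blocks of four coordinates, and complete the sample with rows $\mathbf x_i=0$.

Up to a constant, the objective is a sum over the blocks. So $\hat\beta$ minimizes each block's objective to within 1. By Lemma 4, in each block, with probability at least 0.9, there are $N$ core observations with $|\mathbf x_i'(\hat\beta-\beta_0)|>1$. These have $\eta_i\ge0$, and $M'\ge c$ on $[-1,\infty)$, so $d_i(\hat\beta)\ge c$ for each of them. Hence
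$$EQ(\hat\beta)\ge c\lfloor p/4\rfloor N\ge cp\log\log T.\qquad\square$$

**Proof of Theorem 4.** Take the largest $J$ for which the design has at most $n$ points, and complete it with zero rows. Then $N\to\infty$. The core gives $\mathbf F\succeq NR^2\operatorname{diag}(1,1,1,e^R)$, so $h_F\le1/N$. Part (i) follows from Lemma 4.

For (ii), (12) gives $N\ge c\log\log n$. The contribution of the core to $\mathbf W$ is
$$\mathbf W_0\asymp NR^2\operatorname{diag}(1,1,1,e^R).$$
Since $s_i^2\asymp\max(1,e^{\eta_i})$, we get $h\le C/N$. By (12), the contribution of the tree to $\mathbf W$ is at most $CR^2\mathbf I$, so $\mathbf B\asymp\mathbf W_0$.

On the core, formula (14) below and the Cauchy–Schwarz inequality give $E\psi_i^2\ge cw_i^2e^{-\eta_i}\ge c$. Thus $\mathbf A\asymp\mathbf B$. The standardizing variance of each coordinate is therefore at most $C/(NR^2)$. By Lemma 4, with probability at least 0.9, some standardized coordinate exceeds $c\sqrt N$ in absolute value. □

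### A.5. Proof of Proposition 1

**Lemma 5.** *Let $V$ be a random variable with $\operatorname{var}V\le0.095k^2$, and put $D(u)=E\rho_k(V-u)$. Then $D$ has a unique minimizer $m$, which satisfies $|m-EV|\le k$. Moreover $D(u)-D(m)\ge c\min\{1,(u-m)^2\}$, where $c$ depends only on $k$.*

**Proof.** We may take $k=1$ and $EV=0$. Put $a=0.095$, $q_0=0.668$, $r_0^2=a(1-q_0)/q_0$ and $r^2=0.0475$. Then
$$q_0<(1-a)^4,\qquad r_0<r,\qquad a+r^2<1/7.$$
By Jensen's inequality, $D(0)\le1-(1-a)^4<1-q_0$.

Let $Y=(1-(V-u)^2)_+^3$, so that $D'(u)=8\{uEY-\operatorname{cov}(V,Y)\}$. We have $EY\ge1-D(u)$ and $\operatorname{var}Y\le EY(1-EY)$. Hence
$$D(u)\le1-q_0\ \text{ and }\ |u|>r_0\quad\text{imply}\quad uD'(u)>0.\tag{13}$$
Since $D$ is continuous and tends to 1 at infinity, it has a minimizer $m$. By (13), $|m|\le r_0$.

Next, $D''(u)=8Ef((V-u)^2)$, where $f(s)=(1-s)_+^2(1-7s)$. The function $f(\min(s,3/7))$ is a convex nonincreasing minorant of $f$ on $[0,\infty)$. By Jensen's inequality, $D''\ge8f(a+r^2)>0$ on $[-r,r]$. So $D(u)-D(m)\ge c(u-m)^2$ there.

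For $u>r$ we have $D(u)\ge\min\{1-q_0,D(r)\}$. Otherwise the minimum of $D$ on $[r,u]$ would be attained at a point where $D<1-q_0$ and $D'\le0$, contradicting (13). The same argument applies to $u<-r$. Outside $[-r,r]$ we thus have
$$D(u)-D(m)\ge\min\{(1-a)^4-q_0,\ c(r-r_0)^2\}>0.\qquad\square$$

**Proof of Proposition 1.** The function $\rho_k$ satisfies D1 and has three bounded continuous derivatives, the third being Lipschitz.

*Assumption D2.* By Lemma 5, it suffices to bound $\operatorname{var}t(y)$. This variance is at most $\pi^2/16$ in the binomial model and equals $\pi^2/6$ in the exponential model. In the Poisson model with mean $\lambda$, the inequality $\operatorname{var}f(y)\le\lambda E\{f(y+1)-f(y)\}^2$ (Klaassen, 1985) gives
$$\operatorname{var}\sqrt y\le\sum_{j\ge1}P(y=j)\,j\big(\sqrt j-\sqrt{j-1}\big)^2\le P(y=1)+0.35\,P(y\ge2).$$
The right side equals $0.35+e^{-\lambda}(0.65\lambda-0.35)$, which is at most $0.35+0.65e^{-20/13}<1/2$. In all three models the variance is at most $0.095k^2$.

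In the exponential model $M(\eta)=\eta+M(0)$, so D3–D5 are immediate. Consider the other two models.

*Assumptions D3 and D4.* Let $G(\eta,u)=E_\eta\psi(t(y)-u)$. By D2 and the continuity of $P_\eta$ in total variation, $M$ is continuous. It solves $G(\eta,M(\eta))=0$, and $-G_u(\eta,M(\eta))\asymp1$. By the implicit function theorem, $M$ is twice continuously differentiable and
$$M'(\eta)\asymp E_\eta[\psi(t(y)-M)\,y]=\operatorname{cov}_\eta(\psi(t(y)-M),\,y)=E_\eta[\psi(t(y)-M)(y-t^{-1}(M))].\tag{14}$$
Here $t^{-1}(M)$ is defined because $M$ lies in the convex hull of the values of $t(y)$. The last integrand is nonnegative. It is positive for some $y$, since consecutive values of $t(y)$ differ by less than $k$. So $M'>0$.

As $\eta\to-\infty$, D2 with $u=0$ gives $M\to0$. The first expectation in (14) is then $P_\eta(y=1)\{\psi(t(1))+o(1)\}\asymp e^\eta$. By symmetry, $M'(\eta)\asymp e^{-|\eta|}$ in the binomial model.

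In the Poisson model, as $\lambda=e^\eta\to\infty$, $\sqrt y-\sqrt\lambda$ converges in law to $\mathcal N(0,1/4)$, and $M-\sqrt\lambda$ is bounded by Lemma 5. The last expectation in (14) is at least
$$M\,E[\psi(\sqrt y-M)(\sqrt y-M)]\ge c\sqrt\lambda,$$
while the covariance in (14) is at most $C\sqrt\lambda$. Thus $M'(\eta)\asymp\min(e^\eta,e^{\eta/2})$.

These orders give D3. They also give D4, since $\pi(\eta)\le\min(1,e^\eta)$ in the Poisson model and $\pi(\eta)\le n_be^{-|\eta|}$ in the binomial model.

*Assumption D5.* Put $\tilde y=y-E_\eta y$. Differentiating an expectation $j=1,2,3$ times in $\eta$ multiplies its integrand, respectively, by
$$\tilde y,\qquad\tilde y^2-E\tilde y^2,\qquad\tilde y^3-3\tilde yE\tilde y^2-E\tilde y^3.$$
In both models, the $j$th factor has absolute mean at most $CM's^{j-1}$. Hence the partial derivatives of $G$ of total order at most 3 are bounded by $CM's^{j-1}$ if they involve $j\ge1$ differentiations in $\eta$, and by $C$ otherwise. For $G_{uuu}$ this is to be read as a Lipschitz bound on $G_{uu}$ in $u$. The identity
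$$M''=-\big(G_{\eta\eta}+2G_{\eta u}M'+G_{uu}M'^2\big)/G_u$$
gives $|M''|\le CM's$. It also shows that $M''$ is locally Lipschitz, with derivative bounded almost everywhere by $CM's^2$. □
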